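\documentclass[12pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm,bbm,braket}
\usepackage{palatino}
\usepackage[T1]{fontenc}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand*{\eye}{{\mathbbm{1}}}
\newcommand*{\cA}{\mathcal{A}}
\newcommand*{\cK}{\mathcal{K}}
\newcommand*{\cL}{\mathcal{L}}
\newcommand*{\cR}{\mathcal{R}}
\newcommand*{\bC}{\mathbb{C}}
\newcommand*{\bE}{\mathbb{E}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\supp}{supp}

\allowdisplaybreaks[2]

\begin{document}

\title{When conditional decoupling is plain decoupling:\\ rigidity and error exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sharma argued that plain decoupling suffices for the conditional decoupling of Berta \emph{et al}. We prove a converse. Suppose that the purified state has an invertible marginal on the systems other than the reference, as is generic for a large reference. Then every deconstruction, conditional erasure or one-way state redistribution protocol reduces to a plain decoupling scheme, up to constant factors that do not depend on the number of copies. Suppose further that the system to be erased is classical or has covariant two-party marginals, and is correlated with the side information at both ends. Then we determine the optimal trade-off between the rate and the fidelity error exponent, up to a positive critical exponent. The trade-off is discontinuous at a Markov chain, so no continuous R\'enyi conditional mutual information gives a random coding bound for these tasks. Without the invertibility assumption, the one-shot costs of deconstruction and conditional erasure can be arbitrarily far apart.
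\end{abstract}

Berta \emph{et al} \cite{bbmw-prl,bbmw-pra} consider two ways of removing, by random unitaries on $AB$, the correlations of $A$ with a reference $R$ that are not carried by $B$. In deconstruction, some recovery map must be able to rebuild $A$ from $B$ afterwards. In conditional erasure, $A$ must end up in a product with $BR$. Neither may disturb $BR$. Both cost $I(A;R|B)$ bits of noise per copy, and conditional erasure is equivalent to Quantum State Redistribution (QSR) \cite{devetak-yard,ye-bai-wang}.

Sharma \cite{sharma-comment} disputes that this extends the decoupling approach. His protocol is assembled from two ordinary decoupling statements about maps on $A$ alone, and it acts on $B$ only through Uhlmann's theorem. His comment leads to two questions.
\begin{itemize}
\item \emph{Can a general protocol, or a well chosen recovery map, do anything that plain decoupling cannot?}
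\item \emph{Plain decoupling gives exponentially small error at rates above a difference of two R\'enyi conditional entropies. Is this difference the true cost, or a loose substitute for a R\'enyi conditional mutual information?}
\end{itemize}

The second question is about the error exponent of QSR. When one party has no side information, the exponent is known up to a critical rate and is given by a R\'enyi mutual information \cite{li-yao}; see also \cite{berta-cheng-yao}. With side information at both ends there are achievability bounds \cite{sharma-galore,ajw,abjnt}, but we know of no matching converse. George, Berta and Tomamichel \cite{gbt} recently found R\'enyi conditional mutual informations of orders in $[1/2,1]$ that give the strong converse exponent of a variant of QSR. They ask whether one such family can describe the error exponent as well.

Let $\ket{\Psi}^{ABRE}$ purify $\rho^{ABR}$, and denote all its marginals by $\rho$. We say that the state has a \emph{full reference} if $\rho^{ABE}$ is invertible. This holds for almost every $\Psi$ when $|R| \geqslant |A||B||E|$.

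For a full reference, the answer to the first question is no. Every protocol is close to one of Sharma's type, and every good recovery map is close to the trivial one (Theorem \ref{thm-rigid}). This rigidity gives the exact cost of small error exponents for two classes of such states, the classical and the covariant ones, provided that $A$ is correlated with both $B$ and $E$ (Theorems \ref{thm-ach} and \ref{thm-exact}). In the covariant case the cost is a difference of two R\'enyi conditional entropies. It need not tend to zero as the state tends to a Markov chain, and so a continuous R\'enyi conditional mutual information cannot replace it (Theorem \ref{thm-jump}). Some assumption on the state is needed: without one, a recovery map can save an unbounded amount of noise on a single copy (Theorem \ref{thm-gap}).

All systems are finite dimensional, $\pi$ is a maximally mixed state, and $V \cdot \alpha = V \alpha V^\dag$. Logarithms are to base $2$ and are set to zero on kernels. We write $\psi = \Psi^{\otimes n}$ and $\rho_n^{Y} = (\rho^{Y})^{\otimes n}$, and $u^Y$ is the marginal of a vector $u$. Spectral projectors are written as $\eye[S \leqslant c]$. Errors are measured by the Bures distance between positive operators,
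\[
d(\alpha,\beta)^2 = \tr\alpha + \tr\beta - 2\big\|\sqrt{\alpha}\sqrt{\beta}\big\|_1 .
\]
By Uhlmann's theorem, $d$ is the least distance between purifications. It is a metric, it contracts under channels, and $d(\sum_i \alpha_i,\sum_i \beta_i)^2 \leqslant \sum_i d(\alpha_i,\beta_i)^2$. For states, $d^2$ is within a factor $2$ of the infidelity and is at most the relative entropy in nats. The sandwiched R\'enyi divergence is
\[
D_{1+s}(\alpha\|\beta) = \frac1s \log Q_{1+s}(\alpha\|\beta), \qquad
Q_{1+s}(\alpha\|\beta) = \tr\Big[\big(\beta^{-\frac{s}{2(1+s)}} \cdot \alpha\big)^{1+s}\Big].
\]
It obeys data processing. For a state $\alpha$, it is nondecreasing in $s$ and tends to the relative entropy $D$ as $s \to 0$. See \cite{tomamichel-book} for these facts.

\begin{definition}[Deconstruction, conditional erasure and QSR]
An $(n,M)$ protocol consists of an ancilla state $\theta^{A'}$ and unitaries $U_1,\dots,U_M$ on $JB^n$, where $J = A'A^n$. Its output is
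\[
\Upsilon^{JB^nR^n} = \frac1M \sum_{x=1}^M U_x \cdot \big(\theta^{A'} \otimes \rho_n^{ABR}\big).
\]
Its {\bf erasure error} is $\min_\tau d(\Upsilon,\tau^J \otimes \rho_n^{BR})$, the minimum being over states. Its {\bf deconstruction error} is the larger of
\[
d\big(\Upsilon^{B^nR^n},\rho_n^{BR}\big) \quad \mbox{and} \quad
\min_{\cR} d\big(\Upsilon,\cR(\Upsilon^{B^nR^n})\big),
\]
the minimum being over channels $\cR^{B^n \to JB^n}$.

In $(n,M)$ {\bf QSR}, a sender holds $A^nE^n$, a receiver holds $B^n$, and they share any entangled state. The sender sends one classical message with $M$ values, after which the receiver must hold $A^nB^n$. The error is the distance of the final state from $\psi$.
\end{definition}

\begin{definition}[Plain decoupling and cost]
An $(n,M)$ {\bf plain scheme} with error $\eta$ consists of linear maps $F_x^{A^n \to JT}$, $x = 1,\dots,M$, and states $\theta^T$ and $\tau^J$, for some systems $J$ and $T$, such that
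\begin{gather}
\frac1M \sum_x d\Big(\tr_J F_x \cdot \rho_n^{ARE},\ \theta^T \otimes \rho_n^{RE}\Big)^2 \leqslant \eta^2, \label{plain1}\\
d\Big(\frac1M \sum_x \tr_T F_x \cdot \rho_n^{ABR},\ \tau^J \otimes \rho_n^{BR}\Big) \leqslant \eta. \label{plain2}
\end{gather}
For each of the four tasks, the {\bf cost} $r(e)$ of an exponent $e>0$ is the infimum of $\limsup_n (\log M_n)/n$ over sequences whose errors satisfy $\eta_n^2 \leqslant 2^{-ne+o(n)}$.
\end{definition}

The construction in \cite{sharma-comment} is a plain scheme with trivial $T$.

\begin{theorem}[Devetak and Yard \cite{devetak-yard}; Berta \emph{et al} \cite{bbmw-prl}]
For QSR, deconstruction and conditional erasure, the least rate $(\log M)/n$ compatible with vanishing error is $I(A;R|B)_\rho = H(A|B)_\rho - H(A|BR)_\rho$.
\end{theorem}

Two vectors will be used throughout. Given a protocol with erasure error $\eta$, let $\ket{\theta}^{A'T}$ purify the ancilla and put
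\begin{equation}
\label{vectors}
w_x = U_x(\psi \otimes \ket{\theta}), \qquad w = \frac{1}{\sqrt M} \sum_x \ket{x}^X \otimes w_x .
\end{equation}
Then $w$ purifies $\Upsilon$. After enlarging $T$, there is a purification $v$ of $\tau^J \otimes \rho_n^{BR}$ with $\|v-w\| = \eta$. The next lemma collects reductions from \cite{bbmw-pra,sharma-comment} in the form we need.

\begin{lemma}
\label{lem-red}
The following hold for every state.
\begin{itemize}
\item[(a)] An $(n,M)$ plain scheme with error $\eta$ gives an $(n,M)$ protocol with erasure error at most $2\eta$.
\item[(b)] The deconstruction error of a protocol is at most twice its erasure error.
\item[(c)] Conditional erasure and QSR can be converted into each other with no increase in error and at most a factor $4$ in $M$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $A'$ purify $\theta^T$, and add unused dimensions to $A'$ and $J$ so that $J \cong A'A^n$. By \eqref{plain1} and Uhlmann's theorem, there are unitaries $U_x$ on $JB^n$ with $M^{-1}\sum_x \|w_x - F_x\psi\|^2 \leqslant \eta^2$. Now use \eqref{plain2} and the triangle inequality.

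(b) Take the recovery map that appends $\tau^J$.

(c) Given an erasure protocol, let the parties share a purification of $\tau^J$, with $J$ at the receiver. The sender can locally turn the global state into $v$. She measures $X$ and sends the outcome $x$, and the receiver applies $U_x^\dag$. On $w$, these last steps would produce $\psi$ exactly.

Conversely, take a QSR protocol with error $\eta$. By superdense coding, its message can be carried by a quantum system $X$ of dimension $\lceil\sqrt M\rceil$. Purify everything, so that the receiver starts with $J_0B^n$ and applies a unitary $V^{XJ_0B^n \to A'A^nB^n}$. The final vector is within $\eta$ of $\psi \otimes \ket{\theta}$ for some unit vector $\ket\theta$. Before decoding, the marginal on $J_0B^nR^n$ is a product $\tau_0 \otimes \rho_n^{BR}$. Hence $U_x = W_xV^\dag$, with $W_x$ the $|X|^2$ Heisenberg--Weyl unitaries on $X$, has erasure error at most $\eta$.
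\end{proof}

Our first result reverses (a) and (b). The point is that its constant is that of a single copy. The tensorization step resembles Witsenhausen's for maximal correlation \cite{witsenhausen}.

\begin{theorem}[Rigidity]
\label{thm-rigid}
Let the state have a full reference, and let $\kappa^2$ be the ratio of the largest to the smallest eigenvalue of $\rho^{ABE}$. For any $n$ and $M$, consider an $(n,M)$ protocol with deconstruction error $\eta$.
\begin{itemize}
\item[(a)] There are linear maps $F_x^{A^n \to JT}$ with $M^{-1}\sum_x \|w_x - F_x\psi\|^2 \leqslant \kappa^2\eta^2$.
\item[(b)] For every channel $\cR$ with $d(\Upsilon,\cR(\Upsilon^{B^nR^n})) \leqslant \eta$, there is a state $\tau^J$ with
\[
d\big(\cR(\rho_n^{BR}),\tau^J \otimes \rho_n^{BR}\big) \leqslant 5\kappa\eta .
\]
\item[(c)] The same protocol has erasure error at most $7\kappa\eta$, and the $F_x$ form a plain scheme with error $8\kappa\eta$.
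\end{itemize}
In particular, the four tasks have the same cost $r(e)$ for every $e>0$.
\end{theorem}

\begin{proof}
Consider the following subspaces of $BRE$:
\[
\cK = B \otimes \supp\rho^{RE}, \qquad \cL = \supp\rho^{BR} \otimes E, \qquad \cA = \supp\rho^{BRE} \subseteq \cK \cap \cL .
\]
Their vectors are, respectively, $K\Psi$ for operators $K^{AB \to B}$, $L\Psi$ for operators $L^{AE \to E}$, and $\bra{\phi}^A\Psi$ for vectors $\phi$.

Write $K = \sum_a \bra{a} \otimes K_a$ in a basis of $A$, and put $K_0 = \sum_a (\tr K_a/|B|) \bra{a} \otimes \eye^B$. Then $K_0\Psi \in \cA$. View $K$, $K_0$ and $L$ as operators from $ABE$ to $BE$. In the Hilbert--Schmidt inner product, $K-K_0$ is orthogonal to every operator that acts as the identity on $B$, and hence to $K_0-L$. With $\lambda_{\min}$ and $\lambda_{\max}$ the extreme eigenvalues of $\rho^{ABE}$,
\[
\|(K-L)\Psi\|^2 \geqslant \lambda_{\min}\|K-L\|_2^2 \geqslant \lambda_{\min}\|K-K_0\|_2^2 \geqslant \frac{\lambda_{\min}}{\lambda_{\max}}\|(K-K_0)\Psi\|^2 .
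\]
So the distance of a vector in $\cK$ from $\cA$ is at most $\kappa$ times its distance from $\cL$.

Let $P_\cK$, $P_\cL$ and $P_\cA$ be the projectors. The positive operator $P_\cK P_\cL P_\cK$ is the identity on $\cA$ and is at most $1-\kappa^{-2}$ on the orthogonal complement of $\cA$. Its $n$th tensor power is therefore the identity on $\cA^{\otimes n}$ and at most $1-\kappa^{-2}$ on the orthogonal complement of $\cA^{\otimes n}$. For any system $C$ and any $u \in C \otimes \cK^{\otimes n}$, we get
\begin{equation}
\label{angle}
\big\|u - P_\cA^{\otimes n}u\big\| \leqslant \kappa\,\big\|u - P_\cL^{\otimes n}u\big\| \leqslant \kappa\, d\big(u^{B^nR^n},\rho_n^{BR}\big).
\end{equation}
The second inequality holds because the support projector of $\rho_n^{BR}$ fixes every purification of $\rho_n^{BR}$.

The protocol does not act on $R^nE^n$, so $w \in XJT \otimes \cK^{\otimes n}$. Each $P_\cA^{\otimes n}w_x$ has the form $F_x\psi$. Thus \eqref{angle} gives (a).

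For (b), let $u$ be the image of $\psi$ under a Stinespring isometry of $\cR$. The triangle inequality gives $d(\cR(\rho_n^{BR}),\Upsilon) \leqslant 2\eta$, and so $d(u^{B^nR^n},\rho_n^{BR}) \leqslant 3\eta$. Apply \eqref{angle} with $A$ replaced by a trivial system and $E$ replaced by $AE$. The constant $\kappa$ is unchanged, and $\cA$ is now spanned by $\Psi$. The projection of $u$ is then a product of $\psi$ with a vector on $J$ and the Stinespring environment, and it lies within $3\kappa\eta$ of $u$. Replacing that vector by a unit vector in its direction increases the distance by a factor of at most $\sqrt2$. Since $3\sqrt2<5$, this proves (b).

It follows that $d(\Upsilon,\tau \otimes \rho_n^{BR}) \leqslant 2\eta + 5\kappa\eta \leqslant 7\kappa\eta$. Together with (a), this gives \eqref{plain2} with error $8\kappa\eta$. Since $w_x^{TR^nE^n} = \theta^T \otimes \rho_n^{RE}$, part (a) also gives \eqref{plain1}. The last claim follows from Lemma \ref{lem-red}.
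\end{proof}

We now turn to the value of the cost. For $s,t>0$ and an invertible positive operator $\sigma$ on $A$, define
\begin{equation}
\label{fe}
f_e(s,t,\sigma) = D_{1+s}\big(\rho^{ABR}\big\|\sigma \otimes \rho^{BR}\big) + D_{1+t}\big(\rho^{ARE}\big\|\sigma^{-1} \otimes \rho^{RE}\big) + \frac es + \frac et .
\end{equation}
As $s,t \to 0$, the sum of the two divergences decreases to $I(A;R|B)_\rho$, whatever $\sigma$ is.

The achievability bound below combines known ideas: the double decoupling of \cite{ye-bai-wang}, a weight $\sigma$ as in \cite{ajw}, embezzling \cite{vandam-hayden,abjnt}, and relative entropy estimates of the kind used in \cite{hayashi,li-yao,berta-cheng-yao}.

\begin{theorem}
\label{thm-ach}
For every state and all four tasks, $r(e) \leqslant f_e(s,t,\sigma)$ for all $e>0$, $s,t \in (0,1]$ and $\sigma>0$.
\end{theorem}

\begin{proof}
We begin with a decoupling estimate. Let $\beta_1,\dots,\beta_\ell$ be positive operators on $A^nY$ such that $\mu = \sum_h \beta_h^Y$ is a state. Restrict $Y$ to the support of $\mu$, and let $\nu$ be the number of distinct eigenvalues of $\mu$. Let $V_h^{A^n \to A_0G_h}$ be independent Haar random isometries. Put $m_h = |G_h|/|A_0|$ and $\alpha = \sum_h \tr_{G_h} V_h \cdot \beta_h$. We claim that
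\begin{equation}
\label{decouple}
\bE\, d\big(\alpha,\pi^{A_0} \otimes \mu\big)^2 \leqslant \frac{\nu^s}{s} \sum_h m_h^{-s}\, Q_{1+s}(\beta_h\|\eye \otimes \mu).
\end{equation}

To see this, embed $A^n$ in $A_0G_h$ and take $V_h$ to be a Haar unitary. The relative entropy of $\alpha$ and $\pi \otimes \mu$, in nats, equals
\[
\sum_h \tr \beta_h \Big[\ln\Big(V_h^\dag \cdot \big(|A_0|\,\alpha \otimes \eye^{G_h}\big)\Big) - \ln\mu\Big].
\]
Twirling the channel that replaces $G_h$ by $\pi^{G_h}$ gives a depolarizing channel. The identity has weight $(|A_0|^2-1)/(|A_0G_h|^2-1) \leqslant |G_h|^{-2}$ in it. Each term of $\alpha$ with index $h' \neq h$ averages to $\pi \otimes \beta_{h'}^Y$. Hence
\[
\bE\, V_h^\dag \cdot \big(|A_0|\,\alpha \otimes \eye^{G_h}\big) \leqslant \beta_h/m_h + \eye \otimes \mu .
\]
Let $\bar\beta_h$ be the pinching of $\beta_h$ by the eigenspaces of $\mu$, so that $\beta_h \leqslant \nu\bar\beta_h$. By operator concavity and monotonicity of the logarithm, the expected relative entropy is at most $\sum_h \tr\bar\beta_h \ln(\eye + \nu\bar\beta_h\mu^{-1}/m_h)$. The bound $\ln(1+y) \leqslant y^s/s$ and data processing now give \eqref{decouple}.

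Write $f_e = r_1+r_2$, where $r_1$ consists of the two terms of \eqref{fe} that involve $s$. Let $\sigma^{\otimes n} = \sum_{h=1}^\ell \lambda_hP_h$ be the spectral decomposition, so that $\ell$ is at most polynomial in $n$. Put
\[
q = \lceil nf_e/2 \rceil + 1, \qquad \Delta_h = \lceil nr_1 + \log\lambda_h \rceil - q .
\]
Then $|\Delta_h| = O(n)$ and
\begin{equation}
\label{sizes}
2^{q+\Delta_h} \geqslant \lambda_h 2^{nr_1}, \qquad 2^{q-\Delta_h} \geqslant \lambda_h^{-1} 2^{nr_2}.
\end{equation}
Let $j$ range over an interval of $N = \lceil 2^{ne} \rceil$ sufficiently large integers. Take independent Haar random isometries
\[
V_{h,j} : A^n \to \bC^{2^q} \otimes \bC^{2^j} \otimes \bC^{2^{j+\Delta_h}} .
\]
Let $X = \bC^\ell \otimes \bC^{2^q}$, $J_0 = \bigoplus_j \bC^{2^j}$ and $T = \bigoplus_k \bC^{2^k}$, where $k$ takes all the values $j$ and $j+\Delta_h$. Define $F^{A^n \to XJ_0T}$ by
\[
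F = \frac{1}{\sqrt N} \sum_{h,j} \ket{h} \otimes V_{h,j}P_h .
\]

Trace $X$ and $T$ out of $F \cdot \rho_n^{ABR}$. These systems determine $h$ and $j$, so no cross terms remain. The $j$th block of the result is $1/N$ times an operator $\alpha$ as in \eqref{decouple}, with $\beta_h = P_h \cdot \rho_n^{ABR}$, $\mu = \rho_n^{BR}$ and $m_h = 2^{q+\Delta_h}$. By \eqref{sizes} and data processing,
\[
\sum_h m_h^{-s}Q_{1+s}(\beta_h\|\eye \otimes \mu) \leqslant 2^{-nsr_1}\, Q_{1+s}\Big(\sum_h \beta_h \Big\| \sigma^{\otimes n} \otimes \mu\Big) \leqslant 2^{-ne}.
\]
Since $\nu$ is polynomial in $n$, the expected squared distance from $(N^{-1}\bigoplus_j \pi) \otimes \rho_n^{BR}$ is at most $2^{-ne+o(n)}$.

Next trace $X$ and $J_0$ out of $F \cdot \rho_n^{ARE}$. We compare with $\theta^T \otimes \rho_n^{RE}$, where $\theta^T = N^{-1}\bigoplus_k \pi$ with $k$ in the same interval as $j$. If $k$ and all the $k-\Delta_h$ lie in this interval, the argument above applies to the $k$th block, with $t$ in place of $s$ and $m_h = 2^{q-\Delta_h}$. There are $O(n)$ other blocks, and each adds at most $2/N$ to the squared distance. So this expected squared distance is also at most $2^{-ne+o(n)}$.

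Fix isometries for which the sum of the two squared distances is at most its mean. Put $J = XJ_0$ and $F_x = W_xF$, with $W_x$ the Heisenberg--Weyl unitaries on $X$. This is a plain scheme with $M = |X|^2 = 2^{nf_e+o(n)}$. Lemma \ref{lem-red} covers the other tasks.
\end{proof}

For the converse we must control an arbitrary ancilla. The next lemma shows that it enters only through one observable $S$, which appears with opposite signs in two inequalities. For invertible states $\omega^E$ and $\omega^B$, put
\[
Z_1 = \log\omega^E - \log\rho^{BR}, \qquad Z_2 = \log\omega^B - \log\rho^{RE},
\]
and let $Z_i^{(n)}$ be the sum of $Z_i$ over the $n$ copies.

\begin{lemma}
\label{lem-weight}
For any state and any $(n,M)$ protocol, there is a Hermitian operator $S$ on $C = XJT$ such that
\[
\bra{v} 2^{Z_1^{(n)}-S} \ket{v} \leqslant 2M, \qquad \bra{w} 2^{Z_2^{(n)}+S} \ket{w} \leqslant 2 .
\]
\end{lemma}

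\begin{proof}
For a positive $\alpha^{YY'}$ and an invertible state $\mu^Y$, we have $\alpha^{YY'} \leqslant \mu^{-1} \otimes \alpha^{Y'}$. For $\alpha = \ket{u}\!\bra{u}$ this follows from $\bra{u}\mu \otimes (u^{Y'})^{-1}\ket{u} \leqslant \tr\mu$, and the general case follows by summing.

Let $\bar\tau = (\tau^J+\pi^J)/2$, $\bar\theta = (\theta^T+\pi^T)/2$ and $2^S = \eye^X \otimes \bar\tau \otimes \bar\theta^{-1}$. Taking $\mu = \pi^X \otimes \bar\theta$ gives
\[
v^{CB^nR^n} \leqslant 2M\; 2^S \otimes \rho_n^{BR}.
\]
The pinching inequality on $X$, followed by the choice $\mu = \bar\tau$, gives
\[
w^{CR^nE^n} \leqslant \sum_x \ket{x}\!\bra{x} \otimes w_x^{JTR^nE^n} \leqslant 2^{1-S} \otimes \rho_n^{RE}.
\]
By the first bound, the vector $(2^S \otimes \rho_n^{BR})^{-1/2}v$ has a marginal of norm at most $2M$ on $CB^nR^n$. The same is then true of its marginal on $E^n$. Taking the expectation of $(\omega^E)^{\otimes n}$ proves the first claim. The second follows in the same way.
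\end{proof}

We call the state \emph{classical} if $\rho^{ABE} = \sum_a p(a)\ket{a}\!\bra{a}^A \otimes \rho_a^{BE}$. The $\rho_a^{BE}$ are arbitrary quantum states, and $R$ still holds a purification.

We call it \emph{covariant} if $\rho^{AB}$ commutes with a family of product unitaries whose factors on $A$ act irreducibly, and the same holds for $\rho^{AE}$, possibly with another family. For example, every three-qubit $\rho^{ABE}$ with maximally mixed one-qubit marginals is covariant, because its two-qubit marginals are Bell diagonal in suitable local bases.

\begin{theorem}[Exact cost]
\label{thm-exact}
Let the state have a full reference and be classical or covariant. Let $\sigma>0$ range over diagonal operators in the first case and over multiples of $\eye$ in the second. The following hold for all four tasks.
\begin{itemize}
\item[(a)] If $(s,t,\sigma)$ is a stationary point of $f_e$, then $r(e') \geqslant f_e(s,t,\sigma)$ for every $e'>e$.
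\item[(b)] If neither $\rho^{AB}$ nor $\rho^{AE}$ is a product state, there is an $e_c>0$ such that
\[
r(e) = \min_{s,t \in (0,1],\ \sigma} f_e(s,t,\sigma) \qquad \mbox{for } 0<e<e_c .
\]
\end{itemize}
\end{theorem}

In the covariant case, with $H_\alpha(A|Y) = -D_\alpha(\rho^{AY}\|\eye \otimes \rho^Y)$, the formula reads
\[
r(e) = \min_{s,t \in (0,1]} \Big[ -H_{1+t}(A|RE) - H_{1+s}(A|BR) + \frac es + \frac et \Big].
\]
By duality \cite{tbh}, the first term is a R\'enyi conditional entropy of $A$ given $B$. This is the form of the rate in \cite{sharma-comment}, with the two orders chosen separately. The proof uses tilted distributions, as sphere packing bounds do \cite{dalai}.

\begin{proof}
In the classical case let $\Pi_a = \ket{a}\!\bra{a}$. In the covariant case let there be a single label $a$, with $\Pi_a = \eye$. Thus $\sigma = \sum_a \sigma_a\Pi_a$ and $p(a) = \tr\Pi_a\rho^A$.

Put $\gamma = s/(1+s)$ and $\Gamma = \tr_A[\sigma^{-\gamma}(\rho^{AE})^{1-\gamma}]$. A function of $\rho^{BR}$ acts on $\Psi$ as the same function of $\rho^{AE}$ does, and complementary marginals of a vector have the same nonzero spectrum. With H\"older's inequality, this gives
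\begin{equation}
\label{holder}
\begin{split}
D_{1+s}\big(\rho^{ABR}\big\|\sigma \otimes \rho^{BR}\big) &= \frac1s \log\tr\Gamma^{1+s} \\
&\geqslant \frac1\gamma \log\tr\big[(\omega^E)^\gamma\,\Gamma\big] = \frac1\gamma \log \bra{\Psi} 2^{\gamma(Z_1-\log\sigma)} \ket{\Psi},
\end{split}
\end{equation}
with equality for $\omega^E \propto \Gamma^{1+s}$. The same holds for the other divergence, with $Z_2+\log\sigma$ and $\gamma' = t/(1+t)$.

\medskip\noindent
\emph{The stationary point.} Fix the $\omega^E$ and $\omega^B$ that give equality at the stationary point. Let $p_i(a,z)$ be the joint distribution of the label $a$ and the observable $Z_i$ in $\Psi$. Define the distributions
\[
q_1(a,z) \propto p_1(a,z)\,2^{\gamma(z-\log\sigma_a)}, \qquad q_2(a,z) \propto p_2(a,z)\,2^{\gamma'(z+\log\sigma_a)},
\]
and let $z_i$ be the mean of $z$ under $q_i$.

Replace both divergences in $f_e$ by their lower bounds \eqref{holder}. The result is a smooth minorant that touches the smooth function $f_e$ at the given point, so it is stationary there too. Its part involving $s$ is $(\Lambda(\gamma)+e)/\gamma - e$, where $\Lambda(\gamma)$ is the last logarithm in \eqref{holder}. Differentiating in $\gamma$ gives $e = \gamma\Lambda'(\gamma)-\Lambda(\gamma) = D(q_1\|p_1)$, and this part then equals $\Lambda'(\gamma)-e$. The other part is treated alike. Differentiating in $\log\sigma_a$ shows that $q_1$ and $q_2$ have the same marginal $q$ on $a$. The terms $\log\sigma_a$ therefore cancel in the sum of the two parts, and
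\begin{equation}
\label{saddle}
D(q_1\|p_1) = D(q_2\|p_2) = e, \qquad f_e(s,t,\sigma) = z_1+z_2-2e .
\end{equation}

\medskip\noindent
\emph{Maps on $A^n$ cannot change the law of $Z_i$ given the labels.} For every real $\beta$, the operator
\[
\tr_{BRE}\big[2^{\beta Z_1}\ket{\Psi}\!\bra{\Psi}\big] = \tr_E\big[(\omega^E)^\beta(\rho^{AE})^{1-\beta}\big]
\]
is a linear combination of the $\Pi_a$. In the classical case this is immediate. In the covariant case, $\omega^E \propto \Gamma^{1+s}$ is invariant under the symmetry and Schur's lemma applies. The same is true for $Z_2$. By linear independence of exponentials,
\[
\tr_{BRE}\big[\eye[Z_i=z]\,\ket{\Psi}\!\bra{\Psi}\big] = \sum_a p_i(z|a)\,\Pi_a\rho^A .
\]
Hence, for any linear map $G$ defined on $A^n$, measuring $Z_i$ on every copy of $G\psi$ gives the string $z^n$ with weight
\begin{equation}
\label{law}
\sum_{a^n} \|G\,\Pi_{a^n}\psi\|^2\; p_i^{\otimes n}(z^n|a^n).
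\end{equation}

\medskip\noindent
\emph{Proof of (a).} By Theorem \ref{thm-rigid}, it suffices to consider erasure protocols with $\eta^2 \leqslant 2^{-ne'+o(n)}$. Let $\phi = P_\cA^{\otimes n}w$. Then $\phi = F\psi$ for a linear map $F^{A^n \to C}$, and \eqref{angle} gives
\[
\|\phi-w\| \leqslant \kappa\eta, \qquad \|\phi-v\| \leqslant (\kappa+1)\eta .
\]

Choose types converging to $q$, and let $\Pi$ be the sum of the $\Pi_{a^n}$ over the type class. The $\Pi_a$ commute with $\rho^{ABE}$, so there is a projector $\Pi'$ on $R^n$ with $\Pi'\psi = \Pi\psi$. Tracing out $A^n$ shows that $\Pi'$, chosen copy by copy, commutes with $Z_1^{(n)}$ and $Z_2^{(n)}$. The protocol does not act on $R^n$, so
\[
\|\Pi'w\|^2 = \|\Pi\psi\|^2 = 2^{-nD(q\|p)+o(n)}.
\]
Since $D(q\|p) \leqslant e<e'$, the same estimate holds for $\|\Pi'\phi\|^2$.

Take $S$ from Lemma \ref{lem-weight}, and let $c$ be a median of $S$ in the vector $\Pi'\phi$. For $\xi>0$, define the projectors
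\begin{align*}
Y_1 &= \eye\big[Z_1^{(n)} \geqslant n(z_1-\xi)\big]\;\eye[S \leqslant c]\;\Pi', \\
Y_2 &= \eye\big[Z_2^{(n)} \geqslant n(z_2-\xi)\big]\;\eye[S \geqslant c]\;\Pi' .
\end{align*}
Fix $a^n$ in the type class. By \eqref{saddle} and the method of types, the entries of $z^n$ sum to at least $n(z_i-\xi)$ with probability at least $2^{-n[e-D(q\|p)]-o(n)}$ under $p_i^{\otimes n}(\cdot|a^n)$. Apply \eqref{law} to $G = \eye[S \leqslant c]F\Pi$ and to $G = \eye[S \geqslant c]F\Pi$. In both cases $\|G\psi\|^2 \geqslant \|\Pi'\phi\|^2/2$, and so
\[
\|Y_i\phi\|^2 \geqslant 2^{-ne-o(n)}, \qquad i=1,2 .
\]
As $e'>e$, the same lower bound holds for $\|Y_1v\|^2$ and $\|Y_2w\|^2$. On the other hand, Lemma \ref{lem-weight} and Markov's inequality give
\[
\|Y_1v\|^2 \leqslant 2M\,2^{c-n(z_1-\xi)}, \qquad \|Y_2w\|^2 \leqslant 2^{1-c-n(z_2-\xi)} .
\]
In the product of these bounds $c$ cancels, leaving $\log M \geqslant n(z_1+z_2-2e-2\xi)-o(n)$. Let $\xi \to 0$ and use \eqref{saddle}.

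\medskip\noindent
\emph{Proof of (b).} Rescaling $\sigma$ does not change $f_e$, so assume $\sum_a p(a)\log\sigma_a = 0$. Write
\[
f_e = I(A;R|B)_\rho + \delta_1(s,\sigma) + \delta_2(t,\sigma) + e/s + e/t,
\]
where $\delta_i \geqslant 0$ is the excess of the R\'enyi divergence over the relative entropy. With our normalization, the relative entropies do not depend on $\sigma$. By data processing, the first divergence is at least $D_{1+s}(\rho^A\|\sigma)$. Hence, for fixed $s>0$, $\delta_1(s,\sigma) \to \infty$ as $\log\sigma$ leaves every bounded set. The same holds for $\delta_2$. The $\delta_i$ are nondecreasing in $s$ and $t$, and the last two terms keep $s$ and $t$ away from $0$. So the minimum of $f_e$ is attained.

Suppose that $\delta_1(1,\sigma) = 0$. Use \eqref{holder} with $s=1$ and $\omega^E = \rho^E$. For this choice, the mean of $Z_1-\log\sigma$ in $\Psi$ is the relative entropy, so Jensen's inequality holds with equality. Thus $\Psi$ is an eigenvector of $\log\rho^E - \log\rho^{AE} - \log\sigma$. Since $\rho^{AE}$ is invertible, this operator is a scalar and $\rho^{AE}$ is a product, contrary to assumption. By continuity and the growth in $\sigma$, we get $\inf_\sigma \delta_1(1,\sigma)>0$. Likewise, $\inf_\sigma \delta_2(1,\sigma)>0$.

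The choice $\sigma = \eye$, $s=t=\sqrt e$ shows that $\min f_e \to I(A;R|B)_\rho$ as $e \to 0$. So there is an $e_c>0$ such that, for $e<e_c$, every minimizer has $s,t<1$ and is therefore stationary. For $0<e''<e<e_c$, part (a) and Theorem \ref{thm-ach} give
\[
\min f_{e''} \leqslant r(e) \leqslant \min f_e .
\]
The function $e \mapsto \min f_e$ is concave, and hence continuous on $(0,\infty)$. Let $e'' \to e$.
\end{proof}

When $B$ is trivial, the random coding bound of \cite{li-yao} reads $r(e) \leqslant I_{1+s} + e/s$ for $s \in (0,1]$, where $I_{1+s}$ is a R\'enyi mutual information. One would expect a conditional version of this bound. The following example rules it out.

Let $A$ be a qubit, and let each of $B$ and $E$ be a qubit with an extra level $\ket{\perp}$. With $\ket{\Phi}$ a Bell pair, put
\[
\ket{\chi} = \frac{\ket{\Phi}^{AB}\ket{\perp}^E + \ket{\Phi}^{AE}\ket{\perp}^B}{\sqrt2}, \qquad
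\rho_\delta^{ABE} = (1-\delta)\ket{\chi}\!\bra{\chi} + \delta\,\pi^{ABE}.
\]
Let $R$ hold the canonical purification, which is continuous in $\delta$. Write $r_\delta(e)$ for the cost of this state and $h_2$ for the binary entropy.

\begin{theorem}
\label{thm-jump}
For deconstruction, conditional erasure and QSR, $r_0(e) = 0$ for every $e>0$, whereas
\[
\lim_{\delta \to 0^+} r_\delta(e) = 4y \qquad \mbox{for } e = 1-h_2\big(\tfrac12+y\big),\quad 0<y<\tfrac{3}{10}.
\]
Consequently, if $\mathcal{I}(\rho^{ABR})$ is continuous in the state and vanishes whenever $I(A;R|B)_\rho = 0$, then there is no $s>0$ such that $r(e) \leqslant \mathcal{I}(\rho^{ABR}) + e/s$ for all states and all $e>0$.
\end{theorem}

\begin{proof}
At $\delta=0$, the reference is in a pure state and $I(A;R|B) = 0$. Swapping $B^n$ with an ancilla in the state $\rho_n^B$ is an erasure protocol with $M=1$ and no error.

For $\delta>0$, the state has a full reference. It is covariant, since both marginals commute with $U \otimes (\bar U \oplus 1)$ for every qubit unitary $U$. By \eqref{holder} and the symmetry between $B$ and $E$,
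\[
f_e(s,t,\eye) = \frac{g_\delta(s)+e}{s} + \frac{g_\delta(t)+e}{t}, \qquad
g_\delta(s) = \log\tr\Big[\Big(\tr_A (\rho_\delta^{AE})^{\frac{1}{1+s}}\Big)^{1+s}\Big].
\]
The function $g_\delta(s)$ is jointly continuous on $[0,1]^2$, and $g_\delta(s)/s \geqslant H(A|E) \geqslant -1$. From $\rho_0^{AE} = \frac12\ket{\Phi}\!\bra{\Phi} + \frac12\pi^A \otimes \ket{\perp}\!\bra{\perp}$ we get
\[
g_0(s) = \log\frac{2^s+2^{-s}}{2}.
\]

For the stated $e$, the function $(g_0(s)+e)/s$ has minimum $2y$. It is attained only where $2^s/(2^s+2^{-s}) = \frac12+y$, and this $s$ lies in $(0,1)$. Hence the minimum of $(g_\delta(s)+e)/s$ over $(0,1]$ tends to $2y$, and is attained in the interior for small $\delta$. Theorem \ref{thm-ach} gives $\limsup r_\delta(e) \leqslant 4y$. Theorem \ref{thm-exact}(a), applied with any $y' \in (0,y)$, gives $\liminf r_\delta(e) \geqslant 4y'$.

The proposed bound would imply $4y \leqslant e/s$ in the limit $\delta \to 0$. Since $e = O(y^2)$, this fails for small $y$.
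\end{proof}

Finally, we return to the role of the optimal recovery map, which \cite{sharma-comment} singles out as the possible source of a difference between the two protocols. By Theorem \ref{thm-rigid}, it gains at most a constant factor in the error for a full reference. In general it can gain much more. The recovery map below changes $B$; that this can help even classically is known from \cite{sutter-renner}.

\begin{theorem}
\label{thm-gap}
For all positive integers $m$ and $N$, there is a state $\rho^{ABR}$, diagonal in a product basis and with $|A| = 2^m$, such that for a single copy:
\begin{itemize}
\item[(a)] doing nothing ($M=1$) has deconstruction error at most $\sqrt{2/N}$;
\item[(b)] every protocol with erasure error at most $1/2$ has $\log M \geqslant m-9$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $y = (y_1,\dots,y_{2N})$ consist of independent uniform $m$-bit strings, and let $k$ be independent of $y$ and uniform in $\{1,\dots,N\}$. Put
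\[
R = y, \qquad B = (k,y_1,\dots,y_{2k-1}), \qquad A = y_{2k}.
\]
For $k \geqslant 2$, let the recovery map output $B = (k-1,y_1,\dots,y_{2k-3})$ and $A = y_{2k-2}$. For $k=1$, let it output anything. The result and $\rho^{ABR}$ share a part of weight $1-1/N$, which proves (a).

For (b), purify the state by giving $E$ a copy of $(k,y)$. Use Lemma \ref{lem-weight} with $\omega^E = \rho^E$ and $\omega^B = \rho^B$. The states $\rho^E$ and $\rho^{BR}$ have the same single nonzero eigenvalue, so $Z_1v = 0$. Read $k$ from $E$, and let $k'$ be the index found in $B$ after the protocol. The nonzero eigenvalues of $\rho^{RE}$ and $\rho^B$ are $2^{-2km}/N$ and $2^{-(2k'-1)m}/N$ respectively. The lemma therefore says that
\[
\bra{v}2^{-S}\ket{v} \leqslant 2M, \qquad \bra{w}2^{m(2k-2k'+1)+S}\ket{w} \leqslant 2 .
\]

Measure $S$, $k$, $B$ and $R$ in $w$, and let $\eta$ be the erasure error. At least one of the following occurs.
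\begin{itemize}
\item $S \leqslant -\log M-6$. By the first inequality, this has probability at most $(\eta+2^{-5/2})^2$.
\item $S > -\log M-6$ and $k' \leqslant k$. By the second, this has probability at most $2^{7-m}M$.
\item The string in $B$ is not a prefix of $y$. This has probability at most $\eta^2$.
\item The string in $B$ is a prefix of $y$ and $k'>k$. Then $B$ contains $y_{2k+1}$, which is independent of the protocol's input given $k$. This has probability at most $2^{-m}$.
\end{itemize}
For $\eta \leqslant 1/2$, the first and third bounds sum to less than $0.71$. Hence $129M \geqslant 0.29 \times 2^m$, and $M \geqslant 2^{m-9}$.
\end{proof}

\noindent {\bf Remarks}:
\begin{itemize}
\item Our lower bounds allow any ancilla and any output state $\tau$, so they apply to the models of both \cite{bbmw-prl} and \cite{sharma-comment}. Theorem \ref{thm-ach} uses an ancilla. For $\sigma = \eye$ a single value of $j$ suffices, and then the ancilla and the output are maximally mixed on subspaces, as in \cite{bbmw-prl}.

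\item The exact formula concerns the exponent of the infidelity. The trace norm used in \cite{sharma-comment} lies between $d^2$ and $2d$. So the lower bounds on the cost, and the last claim of Theorem \ref{thm-jump}, hold for the trace norm as well.

\item In the state of Theorem \ref{thm-gap}, $A$ is independent of $B$ but is determined by $BR$. So $R$ cannot be recovered from $B$ with trace norm error below $2(1-2^{-m})$, although $A$ can be recovered with arbitrarily small error. This disproves the dimension-independent symmetry of approximate recoverability, left open as Proposition 13 in \cite{wsm}.

\item Theorem \ref{thm-jump} concerns standard one-way QSR. It says nothing about the variant in \cite{gbt}, which has non-signalling assistance and free backward communication.

\item We have not determined $r(e)$ beyond the critical exponent, nor for states with a full reference that are neither classical nor covariant. In both cases, Theorem \ref{thm-rigid} shows that what remains is a problem about plain decoupling.
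\end{itemize}

\end{document}
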